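\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\ecl}{ecl}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\huge \bf Identifiability of the training data in smoothed\\ distributed support-vector-machines\\ over dynamic directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Support-Vector-Machines (SVM) exchange classifier estimates and gradients in place of data, which is often taken to protect the data. We study the softplus-smoothed hinge loss in exact arithmetic and show that one agent's iterates can determine the data of the whole network. Consider discrete-time gradient tracking with a small step over secretly switching balanced digraphs. Take any nonzero feature vectors, with no agent holding one twice, and almost any initialization. Then every such run that gives one agent the same iterates, with the same gains, no more records and finitely many unknown real parameters, has the same feature vectors. It has the same labels if both runs reach consensus. For general linear first-order protocols, under visibility and non-degeneracy conditions, polynomially many rounds determine every feature vector (up to scale, unless the regularizer is isotropic). Finally, for any fully connected sigmoid network with a hidden layer and almost any initialization, polynomially many gradient-descent iterates determine any training set with distinct inputs, among sets of no larger size. The proofs rest on the Ax--Schanuel theorem. They establish uniqueness and do not give an efficient attack.
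\end{abstract}

\section{Introduction}
Distributed learning lets a network of agents fit a classifier to data that none of them holds in full, and privacy is a main reason for using it. Early methods for distributed SVM (D-SVM) circulate support vectors~\cite{lu}, which are raw data. Consensus-based methods~\cite{forero,dack} circulate classifier estimates and auxiliary variables. In particular, Doostmohammadian, Aghasi, Charalambous and Khan~\cite{dack} smooth the hinge loss, run gradient tracking over switching balanced digraphs, and argue that the resulting messages disclose little about the data. This is plausible. A message has a fixed dimension, it mixes arbitrarily many records, and distant agents affect it only through intermediaries. Whether the sequence of messages nevertheless determines the records is the question of this paper.

Existing reconstruction results address other settings. Gradient inversion~\cite{zhu} is mainly empirical, and the guarantee in~\cite{wll} concerns a wide network queried at specially chosen parameters. Reconstruction from the optimality conditions of a trained network is studied in~\cite{haim,shen}, and from the entire loss function in~\cite{sannai}. The closest work is~\cite{mrini}, where a curious node estimates the gradients of distant nodes. There the fixed or time-varying gossip matrices are known, each gradient is modeled as a constant plus noise, and gradient inversion is used as a black box. Defenses include affine masks~\cite{gupta}, secret coefficients~\cite{gao}, and fresh noise~\cite{huang}. In identification theory, a sigmoid network is known to be determined by its whole input-output map~\cite{sussmann,fefferman,vlacic}, and $2r+1$ generic experiments separate the distinguishable values of $r$ analytic parameters~\cite{sontag}. These results do not apply to a passive agent. It sees a single trajectory, whose points are chosen by the unknown data, and it does not see where the others evaluate their gradients.

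In this paper, we prove global uniqueness from such a trajectory, for arbitrarily many records in a fixed dimension. The dataset need not be generic, since a random initialization suffices. The competing explanation may be chosen after the trajectory is seen, provided it has no more records than the true run. There are three main results.
\begin{itemize}
\item Theorem~\ref{thm_finite} treats linear first-order protocols in which each local gradient reaches the observer within a bounded delay, under a non-degeneracy condition on the first step of each gradient. The number of rounds needed to determine the feature vectors is polynomial in the number of records, the delay, the memory of the protocol and the number of unknown real parameters. The vectors are determined exactly for isotropic regularizers, and up to scale otherwise. Concealing them therefore requires new secret reals at a linear rate.
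\item Theorem~\ref{thm_gt} treats the discretized algorithm of~\cite{dack}, with a small public step, unknown switching and finitely many unknown reals. One agent's infinite trajectory determines the number of agents and all feature vectors. Under a non-orthogonality condition it determines the local datasets, and under consensus it determines the labels.
\item Theorem~\ref{thm_net} treats gradient descent on fully connected sigmoid networks with at least one hidden layer and $M$ units. From almost every initialization, $O(N^2mM)$ iterates determine any $N$ labeled records with distinct inputs in $\R^{m-1}$.
\end{itemize}
The idea is that each round creates new exponentials. By the Ax--Schanuel theorem~\cite{ax,kirby}, an explanation with $r$ free real parameters can pay for at most $r$ accidental algebraic relations among them. At all other times, an equality between observed \emph{numbers} is an identity between \emph{rational functions}, and we can compare poles. Comparing poles of sigmoids goes back to~\cite{fefferman}, and our count of relations is a form of Hrushovski's predimension~\cite{hrushovski,kirby}. We know of no earlier use of these tools to identify training data.

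The paper is arranged as follows. Section~\ref{sec_pre} collects the facts on exponential fields, and Section~\ref{sec_prob} sets up the problem. Section~\ref{sec_dyn} studies the protocols, and Section~\ref{sec_proof} proves the results on D-SVM. Section~\ref{sec_net} treats sigmoid networks, Section~\ref{sec_ex} gives examples, and Section~\ref{sec_con} lists open questions.

\section{Preliminaries on Exponential Fields}\label{sec_pre}
Let $\sigma(u)=e^u/(1+e^u)$. For $S,S'\subset\R$, let $\td(S/S')$ be the transcendence degree of $\Q(S\cup S')$ over $\Q(S')$. Let $\ld(S/S')$ be the dimension of the $\Q$-span of $S$ modulo that of $S'$, and put $e^S=\{e^u:u\in S\}$.

The \emph{exponential-algebraic closure} $\ecl(S)$ consists of the coordinates of the nonsingular real solutions of square systems of exponential polynomial equations over $S$. It is a field closed under $\exp$. It is countable when $S$ is, because such solutions are isolated. Kirby~\cite[Thms.~1.1, 1.2]{kirby}, building on Ax~\cite{ax}, proved that $\ecl$ is a pregeometry and that, for $K=\ecl(K)$ and finite $S$,
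\begin{equation}\label{eq_ax}
\td(S\cup e^S/K)\ \ge\ \ld(S/K)+\dim(S/K).
\end{equation}
Here $\dim$ is the dimension in this pregeometry. We need the following consequence; see~\cite{bkw} for a similar deduction.

\begin{lem}\label{lem_ax}
Let $K=\ecl(K)$ be countable. For almost every $\theta\in\R^p$, the entries of $\theta$ are algebraically independent over $K$, and every finite $S\subset\R$ satisfies
\[\td(S\cup e^S/K(\theta))\ge\ld(S/K).\]
\end{lem}
\begin{proof}
Consider the $\theta$ for which a given entry lies in the closure of $K$ and the earlier entries. This set is a countable union of projections of Borel sets and has countable sections, so it is null. Hence $\dim(\theta/K)=p$ for almost every $\theta$, which implies algebraic independence. Put $s=\ld(\theta/K\cup S)$. By~\eqref{eq_ax},
\[\td(\theta,S,e^\theta,e^S/K)\ge\ld(S/K)+s+p.\]
Deleting $e^\theta$ lowers the left side by at most $s$. Adjoining $\theta$ to the base then lowers it by $p$.
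\end{proof}

Fix such $K$ and $\theta$, and a field $F$ with $K(\theta)\subseteq F\subset\R$ and $\td(F/K(\theta))\le r$. For finite $S$, put $\langle S\rangle=K+\mathrm{span}_\Q S$ and define the \emph{defect}
\[\partial(S)=\ld(S/K)-\td(e^S/F).\]
We call $S$ \emph{closed} if $S\subset F(e^S)$. We call $S'\supseteq S$ \emph{free over} $S$ if $\partial(S')=\partial(S)$.

\begin{lem}\label{lem_defect}
The defect is nonnegative and nondecreasing in $S$, and it is at most $r$ on subsets of closed sets. Let $S'$ be free over $S$, and put $V=\langle S\rangle$ and $E=F(e^V)$. Then the exponentials of any basis of $\langle S'\rangle$ modulo $V$ are algebraically independent over $E$.
\end{lem}
\begin{proof}
Adding a number to $S$ raises $\td(e^S/F)$ by at most one, and only if it raises $\ld(S/K)$. With $\partial(\emptyset)=0$, this gives the first claim. For closed $S$, Lemma~\ref{lem_ax} gives
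\[\td(e^S/F)=\td(S\cup e^S/F)\ge\ld(S/K)-r.\]
Finally, $E$ is algebraic over $F(e^S)$, so freeness means $\td(e^{S'}/E)=\ld(S'/V)$.
\end{proof}

Modulo a $\Q$-subspace $V$, a number $u$ is \emph{new} if $u\notin V$. Two new numbers $u,u'$ are \emph{aligned} if $u'-qu\in V$ for some $q\in\Q$. Alignment is an equivalence relation.

Let $S'$ be free over $S$, with $V$ and $E$ as above. Take any basis of $\langle S'\rangle$ modulo $V$ and divide it by a suitable integer. Its exponentials $X=(X_1,X_2,\dots)$ are then indeterminates over $E$, and each $u\in S'$ has $e^u=\gamma X^\lambda$ with $\gamma\in E$ and an integer vector $\lambda$.

If $u$ is new, write $\lambda=k\lambda_0$ with $\lambda_0$ primitive. Over the algebraic closure of $E$, the Laurent polynomial $1+\gamma X^\lambda$ is a unit times $|k|$ distinct factors $X^{\lambda_0}-\zeta$. These are irreducible, since $X^{\lambda_0}$ becomes a coordinate after a monomial change of variables. We call them the \emph{poles of $u$}. The rational function $\sigma(u)$ has a simple pole at each of them and at no other prime of the Laurent ring. Numbers that are not aligned have no pole in common, and $\sigma(u)\in E$ for $u\in V$.

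\begin{lem}\label{lem_cancel}
Let $S'$ be free over $S$, and let $(u_\iota)$ be a finite family in $S'$. Suppose that $\sum_\iota c_\iota\sigma(u_\iota)$ and the vectors $c_\iota$ have entries in $E$. Group the indices of the new $u_\iota$ by alignment.
\begin{itemize}
\item[(i)] No class has exactly one index with $c_\iota\ne0$.
\item[(ii)] If a class has exactly two such indices $\iota,\iota'$, then $u_{\iota'}=\epsilon u_\iota$ and $c_\iota+\epsilon c_{\iota'}=0$ for some $\epsilon\in\{\pm1\}$.
\end{itemize}
\end{lem}
\begin{proof}
The sum is a constant rational function of $X$, so all poles cancel, and they can cancel only within a class. This proves (i). In case (ii), the two numbers have the same poles. Write their exponentials as $\gamma Y^k$ and $\gamma'Y^{k'}$, where $Y=X^{\lambda_0}$. The equations $\gamma Y^k=-1$ and $\gamma'Y^{k'}=-1$ have the same roots, so $k'=\epsilon k$ and $\gamma'=\gamma^\epsilon$. Thus $u_{\iota'}=\epsilon u_\iota$. Since $\sigma(-u)=1-\sigma(u)$, the pole cancels only if $c_\iota+\epsilon c_{\iota'}=0$.
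\end{proof}

\section{Problem Statement}\label{sec_prob}
There are $n$ agents and $N$ records. Record $j$ has a nonzero feature vector $\phi_j\in\R^{m-1}$ and a label $l_j\in\{\pm1\}$, and it is held by agent $i(j)$. Every agent holds at least one record. Put $a_j=l_j[\phi_j;1]$. For a classifier $x=[\omega;\nu]\in\R^m$, the cost of agent $i$ is
\begin{equation}\label{eq_cost}
f_i(x)=\rho\|\omega\|^2+\rho_0\nu^2+\frac C\mu\sum_{i(j)=i}\log\big(1+e^{\mu(\tau-a_j^\top x)}\big),
\end{equation}
with $C,\mu>0$. The smoothed SVM of~\cite{dack} has $(\rho,\rho_0,\tau)=(1,0,1)$, and logistic regression has $\tau=0$. The regularizer is \emph{isotropic} if $\rho=\rho_0$, which includes the unregularized case.

A \emph{linear protocol of order $d$} stores $d$ vectors across the network, as the rows of $\xi(t)\in\R^{d\times m}$. The first $n$ rows are the estimates $x_i(t)$. Let $\nabla f(t)\in\R^{n\times m}$ have rows $\nabla f_i(x_i(t))$. The update and the observation are
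\begin{equation}\label{eq_protocol}
\begin{aligned}
\xi(t+1)&=P_t\,\xi(t)+R_t\nabla f(t)+Z_t,\\
o(t)&=\xi(t)^\top c_t .
\end{aligned}
\end{equation}
The matrices $P_t,R_t$ contain the link weights and step-sizes, $Z_t$ allows additive masks, and $c_t\in\R^d$. The main case is $o(t)=x_1(t)$, where agent~1 uses only its own estimates.

Define the \emph{scores} $u_{j,t}=\mu(\tau-a_j^\top x_{i(j)}(t))$. Then
\[\nabla f_k(x_k(t))=2\diag(\rho I,\rho_0)\,x_k(t)-Cg_k(t),\]
where $g_k(t)=\sum_{i(j)=k}a_j\sigma(u_{j,t})$. Each column of $\xi$ is therefore the state of a linear system with $d$ states, driven by one coordinate of the $g_k$. The first $m-1$ columns obey the same system, and so does the last if $\rho=\rho_0$.

Let the diagonal matrices $H_{ik}(T,t)$ and $G_k(T,t)$ be the responses of $x_i(T)$ and $o(T)$ to $g_k(t)$. They vanish for $T\le t$, and $H_{ik}(t+1,t)=-C(R_t)_{ik}I$. Let $h_k(T,t)$ be the common value of the first $m-1$ diagonal entries of $G_k(T,t)$. We have
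\begin{align}
o(T)&\equiv\sum_{j,t}G_{i(j)}(T,t)\,a_j\,\sigma(u_{j,t}),\label{eq_o}\\
u_{j,T}&\equiv-\mu\sum_{j',t}a_j^\top H_{i(j)i(j')}(T,t)\,a_{j'}\,\sigma(u_{j',t}).\label{eq_u}
\end{align}
Here $\equiv$ omits terms in the field generated by the numbers that specify the run: the features, the cost parameters, $\xi(0)$, and $P_t,R_t,Z_t,c_t$. We make three assumptions on the true run.

\begin{ass}\label{ass_vis}
There is an integer $B$ such that, for all $k$ and $t$, $h_k(T,t)\ne0$ for some $T\le t+B$.
\end{ass}

\begin{ass}\label{ass_sep}
We have $(R_t)_{ii}\neq0$ for all $t$ and $i\le n$. In addition, one of the following holds.
\begin{itemize}
\item[(a)] $(R_t)_{ik}=0$ for distinct $i,k\le n$, and no agent holds the same feature vector twice.
\item[(b)] All feature vectors are distinct, and the $a_j$ of each agent span $\R^m$.
\end{itemize}
\end{ass}

\begin{ass}\label{ass_rand}
The features and $\xi(0)$ are polynomials in a random vector $\theta$ that has a density. Everything else is non-random. As polynomials in $\theta$, the scores $u_{j,0}$ are nonconstant, and no two are proportional modulo constants.
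\end{ass}

Given Assumption~\ref{ass_sep}, Assumption~\ref{ass_rand} holds for \emph{every fixed dataset} if $\theta=(x_1(0),\dots,x_n(0))$. A common random starting point also suffices when all features are distinct. Alternatively, let all $x_i(0)=0$, let $\theta$ be the features, and start the clock at round~1. Then $u_{j,1}$ is a quadratic polynomial, and it is the only score of that round containing the squares of the entries of $\phi_j$.

An \emph{explanation} is any run of the form~\eqref{eq_cost}--\eqref{eq_protocol} with the same observations. We mark its quantities by primes. It may have different agents, graphs, parameters and initial state, and it need not satisfy Assumptions~\ref{ass_vis}--\ref{ass_rand}.

Fix a countable field $K_0$ of public constants, such as $\Q$. An explanation uses \emph{$r$ secret reals} if the numbers that specify it, over the rounds considered, are algebraic over $K_0(s_1,\dots,s_r)$ for some reals $s_1,\dots,s_r$. These may depend on $\theta$ in any way. The features and the initial state need at most $N'(m-1)+d'm$ secret reals. Discrete choices need none. In particular, the switching signal is free of charge when the weights lie in $K_0$ or in a finite secret list.

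From now on, $K$ is the exponential-algebraic closure of $K_0$ and of the non-random numbers of the true run, and $\theta$ satisfies Lemma~\ref{lem_ax}. This holds with probability one. Given an explanation, $F$ is the field generated over $K(\theta)$ by its numbers. By~\eqref{eq_u}, the scores of both runs before any given round form a closed set.

\section{Linear Protocols:\\ Dynamics and Auxiliary Results}\label{sec_dyn}
We first show that the true scores never become redundant. Let $V_t=\langle u_{j,s}:j\le N,\ s<t\rangle$, so that $V_0=K$. A $\Q$-subspace $U\supseteq K$ \emph{spoils} round $t$ if $U\cap V_{t+1}\not\subseteq V_t$. The chain $U\cap V_t$ grows strictly at each such round, so $U$ spoils at most $\ld(U/K)$ rounds.

\begin{lem}\label{lem_sep}
Let Assumptions~\ref{ass_sep} and~\ref{ass_rand} hold.
\begin{itemize}
\item[(i)] Modulo $V_t$, the scores of round $t$ are new and pairwise not aligned.
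\item[(ii)] Suppose that $U$ does not spoil round $t$. Modulo $U$, each $u_{j,t}$ is new and is aligned with no other true score of a round $s\le t$.
\end{itemize}
\end{lem}
\begin{proof}
For $t=0$, (i) follows from Assumption~\ref{ass_rand} and the algebraic independence of $\theta$. Assume (i) at round $t$. Use Section~\ref{sec_pre} with $F=K(\theta)$ and $r=0$, so that all sets of true scores have defect zero. By~\eqref{eq_u}, the field $E=K(\theta)(e^{V_t})$ contains $V_{t+1}$.

Suppose that $qu_{j,t+1}+q'u_{j',t+1}\in V_{t+1}$ with $q,q'$ rational and $q\ne0$, where $j'\ne j$ or $q'=0$. Expand this by~\eqref{eq_u}. By Lemma~\ref{lem_cancel}(i), every sigmoid of round $t$ has coefficient zero. With $i=i(j)$, this says that
\[v=q(R_t)_{ii}\,a_j+q'(R_t)_{i(j')i}\,a_{j'}\]
is orthogonal to all the records of agent $i$. In both cases of Assumption~\ref{ass_sep}, $v$ lies in their span, so $v=0$. But the first term is nonzero, and the second is zero or not parallel to it. This contradiction proves (i).

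For (ii), a relation $qu_{j,t}+q'u_{j',s}\in U$ with $s\le t$ places this number in $U\cap V_{t+1}\subseteq V_t$, which contradicts (i).
\end{proof}

The discrete-time form of the dynamics in~\cite{dack} is gradient tracking~\cite{nos}. With $x$ and $y$ the $n\times m$ matrices of estimates and trackers, it reads
\begin{equation}\label{eq_gt}
\begin{aligned}
x(t+1)&=W_tx(t)-\eta y(t),\\
y(t+1)&=A_ty(t)+\nabla f(t+1)-\nabla f(t).
\end{aligned}
\end{equation}
A small Euler step on weight-balanced digraphs makes $W_t$ and $A_t$ doubly stochastic. In terms of $z=y-\nabla f$,
\begin{align*}
x(t+1)&=W_tx(t)-\eta z(t)-\eta\nabla f(t),\\
z(t+1)&=A_tz(t)+(A_t-I)\nabla f(t).
\end{align*}
This is a linear protocol of order $2n$ with $(R_t)_{ii}=-\eta$ and $(R_t)_{ik}=0$ for distinct $i,k\le n$. We take $z(0)$ non-random; the standard choice is $z(0)=0$.

\begin{ass}\label{ass_gt}
We have $(\rho,\rho_0,\tau)=(1,0,1)$, and $W_t,A_t$ are doubly stochastic. For constants $\beta,\chi>0$ and all $t$, the spectral norms of $W_t-\frac1n\mathbf{1}\mathbf{1}^\top$ and $A_t-\frac1n\mathbf{1}\mathbf{1}^\top$ are at most $\beta$, and $\|A_t-I\|\le\chi$. The step $\eta>0$ satisfies
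\[4\eta+\sqrt{2\chi\eta}<1-\beta.\]
\end{ass}

\begin{lem}\label{lem_resp}
Under Assumption~\ref{ass_gt}, put $\zeta=1-2\eta$ and $\beta_1=\beta+2\eta+\sqrt{2\chi\eta}<\zeta$. Uniformly in $i,k$ and $T>t$,
\begin{equation}\label{eq_resp}
H_{ik}(T,t)=\frac{\eta C}{n}\diag(\zeta^{T-t-1}I,\,1)+O(\beta_1^{T-t}).
\end{equation}
In particular, Assumption~\ref{ass_vis} holds for $o=x_1$.
\end{lem}
\begin{proof}
Consider one column, and put $\kappa=2$ for an $\omega$-column and $\kappa=0$ for the last. A unit impulse at agent $k$ in round $t$ gives $x=\eta Ce_k$ and $z=C(I-A_t)e_k$ in round $t+1$. Afterwards,
\[x^+=(W-\eta\kappa I)x-\eta z,\qquad z^+=Az+\kappa(A-I)x.\]
The mean of $z$ stays zero, so the mean of $x$ is multiplied by $1-\eta\kappa$ in each round. The deviation $\tilde x$ from the mean satisfies
\begin{align*}
\|\tilde x^+\|&\le(\beta+2\eta)\|\tilde x\|+\eta\|z\|,\\
\|z^+\|&\le\beta\|z\|+2\chi\|\tilde x\|.
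\end{align*}
Hence $\|\tilde x\|+\sqrt{\eta/(2\chi)}\,\|z\|$ contracts by the factor $\beta_1$.
\end{proof}

\begin{rem}\label{rem_protocols}
Assumption~\ref{ass_vis} also holds in the following cases.
\begin{itemize}
\item Gradient tracking on a fixed strongly connected digraph, with nonnegative weights and any $\eta>0$. An agent $k$ at distance $s$ first affects $x_1$ after $s+1$ rounds, with coefficient $\eta C\sum_{p=0}^s(W^pA^{s-p})_{1k}>0$. Thus $B=n$.
\item The method $x^+=W_tx-\eta\nabla f$, with $W_t\ge0$, diagonal entries above $2\eta\rho$, and a strongly connected union over every $B_0$ consecutive rounds. The responses are products of nonnegative matrices with positive diagonals, and $B=(n-1)B_0+1$.
\item Federated averaging with $B$ local steps and $2\eta\rho\ne1$, when only the periodic averages are observed. Here one uses Assumption~\ref{ass_sep}(b).
\end{itemize}
\end{rem}

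\section{Proof of Identifiability}\label{sec_proof}
We begin with the general result, which has an explicit horizon.

\begin{thm}\label{thm_finite}
Let Assumptions~\ref{ass_vis}--\ref{ass_rand} hold. With probability one, the following is true for every $r\ge0$ and every $d$ at least the order of the true run. Put
\[L=(N+1)(2d+1)B+1,\qquad T=L(2NLr+1).\]
Take any explanation of $o(0),\dots,o(T)$ with at most $N$ records, order at most $d$, and at most $r$ secret reals. Then each $\phi_j$ is a nonzero multiple of one of its feature vectors. If both regularizers are isotropic, each $\phi_j$ equals one of its feature vectors.
\end{thm}
\begin{proof}
If both regularizers are isotropic, put $b_j=a_j$ and $b_k'=a_k'$. Otherwise, discard the last coordinate of the observations and put $b_j=l_j\phi_j$ and $b'_k=l_k'\phi'_k$. In both cases, it suffices to show that each $b_j$ is a nonzero multiple of some $b_k'$.

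\emph{Step 1: a window with no accidental relation.} Divide the rounds before $T$ into $2NLr+1$ windows of length $L$. Put $S_0=\emptyset$. For $q=0,\dots,r$, choose a window that contains no round spoiled by $\langle S_q\rangle$, and add the scores of both runs in that window to $S_q$ to obtain $S_{q+1}$. Such a window exists because $|S_q|\le2NLr$. By Lemma~\ref{lem_defect},
\[0\le\partial(S_0)\le\dots\le\partial(S_{r+1})\le r.\]
So $S_{q+1}$ is free over $S_q$ for some $q$. Let $I=\{t_0,\dots,t_0+L-1\}$ be the corresponding window. By Lemma~\ref{lem_sep}(ii), the true scores in $I$ are new and pairwise not aligned modulo $\langle S_q\rangle$.

\emph{Step 2: eliminating the past.} Index $F^L$ by the rounds $t_0+1,\dots,t_0+L$. For $t\in I$, let $\mathbf h_{j,t}\in F^L$ list the values $h_{i(j)}(\cdot,t)$, and define $\mathbf h'_{k,t}$ in the same way. Earlier rounds affect these observations only through $\xi(t_0)$ and $\xi'(t_0)$. In each coordinate, that effect is a real combination of the responses to unit initial states. For the two runs together, these responses span a subspace $\mathcal F\subseteq F^L$ of dimension at most $2d$. For every $\psi\in F^L$ that annihilates $\mathcal F$, equality of the observations shows that
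\begin{equation}\label{eq_window}
\sum_{j,\,t\in I}(\psi^\top\mathbf h_{j,t})\,b_j\sigma(u_{j,t})-\sum_{k,\,t\in I}(\psi^\top\mathbf h'_{k,t})\,b'_k\sigma(u'_{k,t})
\end{equation}
has entries in $F$.

Call $(j,t)$ \emph{exposed} if $\mathbf h_{j,t}\notin\mathcal F$. For $t\le t_0+L-B$, Assumption~\ref{ass_vis} shows that $\mathbf h_{j,t}\ne0$ and that its first nonzero entry lies in $(t,t+B]$. The first nonzero entries of the vectors in $\mathcal F$ occupy at most $2d$ positions, and each position accounts for at most $B$ values of $t$. Hence every record has at least $L-D$ exposed indices, where $D=(2d+1)B$. Since $F$ is infinite, we can choose $\psi$ so that all exposed indices have nonzero coefficients in~\eqref{eq_window}.

\emph{Step 3: counting.} The exposed indices lie in distinct alignment classes, and there are at least $N(L-D)$ of them. By Lemma~\ref{lem_cancel}(i), each of these classes contains an index of the explanation with a nonzero coefficient. The explanation has at most $NL$ indices in $I$, so at most $ND$ of these classes contain more than one. Now $L-D>ND$. Every record $j$ therefore has an exposed index whose class contains exactly one such index $(k,t')$. By Lemma~\ref{lem_cancel}(ii), $b_j$ is a nonzero multiple of $b'_k$.
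\end{proof}

Thus, when the true features are distinct and the regularizers are isotropic, all such explanations have exactly the true set of features. Since $L$ does not depend on $r$, the theorem also limits what secrets can achieve.

\begin{cor}\label{cor_rate}
Under Assumptions~\ref{ass_vis}--\ref{ass_rand}, with probability one, the following holds for every $T$. An explanation of $o(0),\dots,o(T)$ with at most $N$ records and order at most $d$ that violates the conclusion of Theorem~\ref{thm_finite} uses more than $(T-L)/(2NL^2)$ secret reals.
\end{cor}

Secret initial states, secret fixed weights, and masks sent in finitely many rounds can therefore postpone identification but cannot prevent it. Uniqueness also survives small errors.

\begin{cor}\label{cor_stable}
Let Assumptions~\ref{ass_vis}--\ref{ass_rand} hold with $\rho=\rho_0$. Consider finitely many families of isotropic runs with at most $N$ records and order at most $d$. Let each family depend polynomially, over $K_0$, on $r$ parameters in a compact box. With probability one, there are $c,\gamma>0$ with the following property. Every member whose observations are within $\varepsilon$ of the true ones up to the horizon of Theorem~\ref{thm_finite} has a feature vector within $c\varepsilon^\gamma$ of each $\phi_j$.
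\end{cor}
\begin{proof}
On each box, the functions $\max_{t\le T}\|o(t)-o'(t)\|$ and $\max_j\min_k\|\phi_j-\phi_k'\|$ are continuous and have compact subanalytic graphs. By Theorem~\ref{thm_finite}, the second vanishes wherever the first does. The {\L}ojasiewicz inequality~\cite[Thm.~6.4]{bm} then bounds the second by a constant times a positive power of the first.
\end{proof}

We have no useful bounds on $c$ and $\gamma$, and the required precision may be very high. Next, we return to gradient tracking, where the infinite trajectory gives more.

\begin{thm}\label{thm_gt}
Run~\eqref{eq_gt} under Assumption~\ref{ass_gt}, with $o=x_1$. Suppose that no agent holds the same feature vector twice and that $x(0)$ has a density. With probability one, the following is true. Take any run of~\eqref{eq_gt} under Assumption~\ref{ass_gt}, with the same $\eta,C,\mu,\beta,\chi$, at most $N$ records and finitely many secret reals, such that $x_1'(t)=x_1(t)$ for all $t$. Then $n'=n$, $N'=N$, and there is a bijection between the records with these properties.
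\begin{itemize}
\item[(i)] It preserves the feature vectors.
\item[(ii)] It maps local datasets onto local datasets, provided that no true agent's vectors $a_j$ split into two nonempty mutually orthogonal groups.
\item[(iii)] It preserves the labels, provided that both runs reach consensus, i.e., $x_i(t)-x_1(t)\to0$ and $x'_i(t)-x'_1(t)\to0$ for all $i$.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: matching the scores.} The defect is bounded on finite sets of scores of the two runs. Choose a set $S$ that maximizes it. Every larger finite set of scores is then free over $S$. We work modulo $\langle S\rangle$, which spoils no round $t\ge t_1$ for some $t_1$. By Lemma~\ref{lem_sep}(ii), each $u_{j,t}$ with $t\ge t_1$ is new and is aligned with no other true score.

By Lemma~\ref{lem_resp}, $\sigma(u_{j,t})$ has a nonzero coefficient in~\eqref{eq_o} for some $T\le t+B$. Apply Lemma~\ref{lem_cancel}(i) to $o(T)-o'(T)=0$. It gives an index $\pi(j,t)$ of the explanation that is aligned with $(j,t)$ and belongs to a round before $t+B$. The map $\pi$ is injective. Hence $N(t-t_1)\le N'(t+B)$ for all $t$, so $N'=N$. The same count shows that at most $N(t_1+B)$ indices of the explanation lie outside the range of $\pi$.

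Therefore, with finitely many exceptions, the class of $(j,t)$ consists of $(j,t)$ and $\pi(j,t)=(k,t')$ alone. For these indices, Lemma~\ref{lem_cancel} gives a sign $\epsilon=\epsilon_{j,t}$ such that, for all $T$,
\begin{equation}\label{eq_match}
u'_{k,t'}=\epsilon u_{j,t},\qquad G_{i(j)}(T,t)a_j=\epsilon\,G'_{i'(k)}(T,t')a'_k .
\end{equation}
Let $\pi(j_1,s)=(k_1,s')$ be another such index. Expand the first equality in~\eqref{eq_match} by~\eqref{eq_u}, and apply Lemma~\ref{lem_cancel} to the class of $(j_1,s)$. This gives
\begin{multline}\label{eq_gram}
\epsilon_{j,t}\,a_j^\top H_{i(j)i(j_1)}(t,s)\,a_{j_1}\\
=\epsilon_{j_1,s}\,a_k'^\top H'_{i'(k)i'(k_1)}(t',s')\,a'_{k_1}.
\end{multline}

\emph{Step 2: features.} Let $T\to\infty$ in~\eqref{eq_match} and use~\eqref{eq_resp}. The last coordinate gives $l_j/n=\epsilon l'_k/n'$, so $n'=n$ and $\epsilon=l_jl'_k$. The other coordinates, divided by $\zeta^T$, give
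\[\phi'_k=\zeta^{t'-t}\phi_j.\]
Thus the pair $(j,k)$ determines both $\epsilon$ and the shift $\Delta=t'-t$.

For large $t$, only pairs that occur infinitely often are matched. For such a pair, use~\eqref{eq_gram} with $j_1=j$ and $k_1=k$. Keep $s$ fixed and let $t\to\infty$ along the occurrences of the pair. By~\eqref{eq_resp},
\[\zeta^{t-s-1}\big(\|\phi_j\|^2-\|\phi'_k\|^2\big)=O(\beta_1^{t-s}).\]
Since $\beta_1<\zeta$, the two norms are equal. Hence $\Delta=0$ and $\phi_k'=\phi_j$. For each large $t$, the map $\pi$ therefore induces a bijection $\pi_t$ between the records that satisfies (i).

\emph{Step 3: agents.} We have $H_{ik}(t+1,t)=\eta CI$ if $i=k$, and zero otherwise. Suppose that $j$ and $j_1$ have the same holder and $a_j^\top a_{j_1}\ne0$. By~\eqref{eq_gram}, $\pi_{t+1}(j)$ and $\pi_t(j_1)$ have the same holder. This applies also to $j_1=j$, so $\pi_t(j)$ and $\pi_t(j_1)$ have the same holder. Under the condition in (ii), $\pi_t$ thus maps each local dataset into a single local dataset. Both runs have $n$ nonempty local datasets, and (ii) follows.

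\emph{Step 4: labels.} Suppose that a pair occurring infinitely often has $l_k'=-l_j$. Then $\epsilon=-1$ and $a_k'=-a_j$, so~\eqref{eq_match} gives
\[a_j^\top\big(x_{i(j)}(t)-x'_{i'(k)}(t)\big)=2\]
for infinitely many $t$. Under consensus the left side tends to zero, because $x_1=x_1'$. This contradiction proves (iii).
\end{proof}

\begin{rem}
In Theorem~\ref{thm_gt}, the observer need not know $N$, $n$ or the switching signal. If the true run itself has finitely many secret reals, it is enough to select a consistent run with the fewest records.
\end{rem}

\section{Nonlinear Classifiers: Sigmoid Networks}\label{sec_net}
The method extends to learned feature maps. Consider a fully connected network with at least one hidden layer, one output unit, and $M$ units in total. The vector $w$ collects the weights and biases. Put $\hat\phi_j=[\phi_j;1]$; here $\phi_j=0$ is allowed. On record $j$, unit $p$ has value $\sigma_{j,p}=\sigma(u_{j,p})$, with score
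\[u_{j,p}=w_p^\top\hat\phi_j\quad\text{or}\quad u_{j,p}=w_{p0}+\sum_{p'}w_{pp'}\sigma_{j,p'}\]
in the first layer and in later layers, respectively. The loss is $\ell_j=\log(1+e^{-l_ju_{j,\mathrm{out}}})$, and the iteration is
\begin{equation}\label{eq_gd}
w(t+1)=w(t)-\eta\sum_{j=1}^N\nabla\ell_j(w(t)),\qquad w(0)=\theta,
\end{equation}
with $\eta>0$. Every participant in federated gradient descent sees these iterates, even with ideal secure aggregation.

Put $\delta_{j,p}=\partial\ell_j/\partial u_{j,p}$ and $y_j=(1+l_j)/2$. The gradient with respect to the bias of unit $p$ is $\sum_j\delta_{j,p}$. For a first-layer unit, the gradient with respect to $w_p$ is $\sum_j\delta_{j,p}\hat\phi_j$. We have $\delta_{j,\mathrm{out}}=\sigma_{j,\mathrm{out}}-y_j$ and, for hidden $p$,
\begin{equation}\label{eq_delta}
\delta_{j,p}=(\sigma_{j,\mathrm{out}}-y_j)\,\sigma_{j,p}(1-\sigma_{j,p})\,\Gamma_{j,p}.
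\end{equation}
Here $\Gamma_{j,p}$ is a polynomial in the values of the later hidden layers on record $j$. It is a nonzero polynomial when all weights are nonzero, because each path from $p$ to the output contributes a monomial that no other path does.

Fix a dataset with distinct features, and let $K$ be the closure of its entries and $\eta$. Choose records whose vectors $\hat\phi_j$ form a basis of the $\Q$-span of all of them. Call a score \emph{basic} if it belongs to one of these records or lies outside the first layer. Every score is a rational combination of basic scores of the same round. As before, $V_t$ is the span of $K$ and the true scores before round $t$.

We will use the following observation twice. Let $S'$ be free over $S$ and contain the scores of round $t$. Suppose that the entries of $w(t)$ are nonzero elements of $E$, and that the basic scores of round $t$ are linearly independent modulo $V$. The scores of this round are then new and pairwise not aligned, since no two $\hat\phi_j$ are parallel. We may include fractions of the basic scores in the basis that defines $X$. Then the first and last factors in~\eqref{eq_delta} are nonzero functions of coordinates that do not occur in $e^{u_{j,p}}$. Consequently:
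\begin{itemize}
\item[(P)] At each pole of $u_{j,p}$, the function $\delta_{j,p}$ has a pole, which is double if $p$ is hidden. The functions $\delta_{j',p'}$ are regular there if $j'\ne j$, or if $p'$ is another unit in the layer of $p$.
\end{itemize}

\begin{lem}\label{lem_net}
For almost every $\theta$ and all $t$, the entries of $w(t)$ are linearly independent over $\Q$, and the basic scores of round $t$ are linearly independent modulo $V_t$.
\end{lem}
\begin{proof}
Take $F=K(\theta)$, so that all defects vanish. Order the scores by round and then by layer. We use induction in this order. Each layer's scores lie in the field generated over $K(\theta)$ by the exponentials of the earlier scores.

\emph{Weights.} The claim holds at $t=0$. In~\eqref{eq_gd}, $w(t+1)-w(t)$ is a linear combination of the numbers $\sigma_{j,\mathrm{out}}-y_j$. Its coefficients and $w(t)$ lie in the field generated by the exponentials preceding the output layer of round $t$. By induction and Lemma~\ref{lem_defect}, the $\sigma_{j,\mathrm{out}}$ are algebraically independent over this field. Substituting $\sigma_{j,\mathrm{out}}=y_j$ turns any rational relation among the entries of $w(t+1)$ into the same relation for $w(t)$.

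\emph{First layer.} A rational combination of its basic scores in round $t$ has the form $\sum_pv_p^\top w_p(t)$, where $v_p$ is a rational combination of the chosen $\hat\phi_j$. Suppose that it lies in $V_t$. We must show that all $v_p=0$. For $t=0$, this follows from the algebraic independence of $\theta$.

For $t>0$, work over $E=K(\theta)(e^{V_{t-1}})$. Every element of $V_t$ is affine in the sigmoids of round $t-1$, so it has at most simple poles. On the other hand, our combination is an element of $E$ minus $\eta\sum_{j,p}(v_p^\top\hat\phi_j)\delta_{j,p}$, evaluated in round $t-1$. By (P), it has a double pole unless $v_p^\top\hat\phi_j=0$ for all $j,p$. As $v_p$ lies in the span of the $\hat\phi_j$, we get $v_p=0$.

\emph{Later layers.} Suppose that a rational combination $\sum_{j,p}q_{jp}u_{j,p}$ over one layer lies in the span of $K$ and the earlier scores. Then
\[\sum_{j,p'}\Big(\sum_pq_{jp}w_{pp'}\Big)\sigma_{j,p'}\]
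lies in the field generated by the exponentials that precede the previous layer. The scores of the previous layer are new and pairwise not aligned modulo the earlier ones. By Lemma~\ref{lem_cancel}(i), every inner sum vanishes. The weights are independent over $\Q$, so all $q_{jp}=0$.
\end{proof}

\begin{thm}\label{thm_net}
Fix the architecture above, a step $\eta>0$, and any $N$ labeled records with distinct features in $\R^{m-1}$. Put
\[T=N(m-1)(NM+1)+1.\]
For almost every $w(0)$, no other labeled dataset with at most $N$ records produces the same iterates $w(1),\dots,w(T)$ of~\eqref{eq_gd}.
\end{thm}
\begin{proof}
Suppose that a dataset with $N'\le N$ records produces these iterates. Adjoin its features to $K(\theta)$ to get $F$, and put $r=N(m-1)$.

Choose rounds $t_0<\dots<t_r$ as follows. Let $U_q$ be the span of $K$ and the primed scores of the rounds $t_0,\dots,t_{q-1}$. Let $t_q$ be the first round after $t_{q-1}$ that $U_q$ does not spoil, with $t_0=0$. Every skipped round is also spoiled by $U_r$, and $\ld(U_r/K)\le rNM$. Thus $t_q\le r(NM+1)<T$ throughout the construction.

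Let $S_q$ consist of the true scores before round $t_q$ and the primed scores of the rounds $t_0,\dots,t_{q-1}$. Let $S_q^+$ also contain all scores of round $t_q$. These sets are nested and lie in a closed set. By Lemma~\ref{lem_defect}, some $S_q^+$ is free over $S_q$. Put $t=t_q$ and $V=\langle S_q\rangle=V_t+U_q$, so that $w(t)$ has entries in $E$.

A rational combination of the true basic scores of round $t$ that lies in $V$ differs from an element of $V_t$ by an element of $U_q\cap V_{t+1}\subseteq V_t$. By Lemma~\ref{lem_net}, it is trivial. Hence (P) applies.

The two datasets have the same gradient at $w(t)$, so $\sum_j\delta_{j,p}=\sum_k\delta'_{k,p}$ for every unit $p$. By (P), the left side has a pole at each pole of $u_{j,p}$. The right side is a polynomial over $E$ in the primed sigmoids, so some primed score is aligned with $u_{j,p}$. There are $NM$ distinct true classes and only $N'M$ primed scores. Therefore $N'=N$, and each class contains exactly one primed score.

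Fix a record $j$ and a first-layer unit $p$. Let $k$ be the record of the primed score aligned with $u_{j,p}$. In the identity
\[\sum_{j'}\delta_{j',p}\,\hat\phi_{j'}=\sum_{k'}\delta'_{k',p}\,\hat\phi'_{k'},\]
only the terms $j'=j$ and $k'=k$ can be singular at a pole of $u_{j,p}$. The first of them is singular, so every vector over $F$ orthogonal to $\hat\phi'_k$ is orthogonal to $\hat\phi_j$. Thus $\phi'_k=\phi_j$. The true features are distinct and $N'=N$, so the two sets of features coincide.

Number the records in the same way in both datasets. By~\eqref{eq_delta},
\[\sum_j(y_j-y'_j)\,\sigma_{j,p}(1-\sigma_{j,p})\,\Gamma_{j,p}=0.\]
At a pole of $u_{j,p}$, only the $j$th term can be singular, and it is singular unless $y_j=y_j'$.
\end{proof}

\section{Examples: Nonlinear SVM and Other Losses}\label{sec_ex}
The example in~\cite{dack} has five agents with overlapping datasets and the feature map $\phi(s)=[s_1^2;s_2^2;\sqrt2s_1s_2]$. Here $|a_j^\top a_{j'}|\ge1$, so the condition in Theorem~\ref{thm_gt}(ii) holds automatically. Suppose that the points are nonzero and distinct up to sign, the weights come from a finite list, the initialization is random, and Assumption~\ref{ass_gt} holds. Then one agent's iterates determine all five local sets of points, up to the sign that $\phi$ forgets. This includes the points that are not support vectors. The simulation in~\cite{dack} uses a larger gain and redraws real weights at every switch, and Theorem~\ref{thm_gt} does not cover those two choices.

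The smoothing is essential. With the exact hinge loss, consider a record with $a_j^\top x_{i(j)}(t)>1$ in all rounds up to $T$. It can be moved slightly without changing these rounds at all. With the squared loss $(1-a_j^\top x)^2$, the run depends only on the local sums of $a_j$ and $a_ja_j^\top$. If an agent has three distinct records with the same label, mixing their features by an orthogonal matrix that fixes $\mathbf 1$ gives a continuum of datasets with the same run.

Labels cannot be added to Theorem~\ref{thm_finite}. For $\tau=0$, flipping one label changes a local gradient by a constant vector, which the masks $Z_t$ can absorb. Affine masks~\cite{gupta} can thus hide the labels of logistic regression while the features remain identifiable.

\section{Conclusion and Future Research}\label{sec_con}
For softplus and logistic losses in exact arithmetic, and under the stated conditions, exchanging estimates and gradients does not hide the feature vectors, even from a single distant agent. Among explanations of no larger size, hiding them needs a steady supply of new secret reals. Aggregation likewise fails to hide the training set of a sigmoid network. In these settings, a privacy guarantee has to rely on an additional resource, such as fresh noise, limited precision or computational hardness.

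Several questions remain. Our results are for discrete time and do not cover the continuous-time flow of~\cite{dack}. The horizons are polynomial, whereas counting dimensions gives only a lower bound linear in $N$. Corollary~\ref{cor_rate} does not give the exact rate of secrets needed for concealment. Finally, the precision and the computation needed for an actual reconstruction are unknown.

\end{document}
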